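# Power of Local FDR Membership Inference: An Elementary Proof and the Role of the Signal Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Ahn give a formula for the limiting power of a local false discovery rate attack on ridge regression under an isotropic Gaussian design. Their derivation imports deterministic equivalents for a random resolvent and its derivative. We give a short proof from rotation invariance and the law of large numbers for chi-square variables: in suitable coordinates, the weights that define a ridge residual approach a geometric sequence. The published statement omits a condition on the signal norm and is false without one. Under its original hypotheses, we prove that the formula holds almost surely once an explicit Gaussian term is added to the residual bias. We then recover the published formula under sharp conditions, which include the whole range justified by the original argument.

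## 1 Introduction

A membership inference attack (MIA) tries to tell from a released model which records were used to fit it. When many records are examined together, a natural error measure is the false discovery rate (FDR). Hong, Lee and Ahn [8] construct FDR-controlled attacks on ridge regression. Their FDR guarantee takes one conditioning step, and their minimal FDR level comes from the discriminant of a quadratic. We address their principal mathematical result, Proposition 9, which gives the almost sure limit of the true positive rate (TPR) as $p/n\to\gamma$.

Its proof removes the target sample by the Sherman–Morrison formula. It then uses the Marchenko–Pastur deterministic equivalent [3, Theorem 2.4] three times, once in differentiated form. All of the probabilistic work lies in that citation.

One of these uses, however, needs an extra hypothesis. The deterministic equivalent says that $u^\top Qu'-m\,u^\top u'\to0$ almost surely for deterministic *unit* vectors $u,u'$, where $Q$ is the resolvent and $m$ the limiting Stieltjes transform. Lemma 10 of [8] applies it to the regression vector $\beta$ and a predictor of norm about $\sqrt p$. The resulting error is $o(\sqrt p\,\|\beta\|)$, so the step is justified when $\|\beta\|=O(p^{-1/2})$. **With no restriction on $\|\beta\|$, the proposition is false** (Example 6), so it cannot be proved verbatim. We prove a corrected statement under the same hypotheses and determine when the correction vanishes.

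We work with the vector $w$ for which the target's residual is $w^\top Y$. After a change of coordinates, $w$ approximately solves a recurrence with constant coefficients, whose solution is geometric. Its first term gives the leverage, and the sum of its squares gives the residual variance. The residual bias then follows by symmetry.

**Contributions.**

- We derive the limiting power without a leave-one-out expansion, a spectral limit theorem, or differentiation of a random limit. No result of random matrix theory is assumed.
- We obtain an almost sure formula for every signal sequence allowed in [8] (Proposition 4).
- We show that the formula of [8] holds in probability exactly when $\|\beta\|\to0$, and almost surely under a sharp summability condition (Corollary 5).

Complete proofs are in Appendix A.

### 1.1 Related work

**Membership inference in linear models.** Tan et al. [11] study membership advantage under Gaussian designs, and Dorseuil et al. [5] relate a sample's vulnerability to its leverage. The attack and the limiting constants considered here come from [8]. So does the quadratic behind Proposition 3, which we rederive.

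**Resolvents of sample covariance matrices.** Yaskov [14] gives a short resolvent proof of the Marchenko–Pastur theorem for eigenvalues. Quadratic and bilinear forms are treated by Bai, Miao and Pan [2] and Bai, Liu and Wong [1], who establish Gaussian fluctuations of order $p^{-1/2}$ for unit vectors. Our correction term is this known fluctuation, magnified by the length of the predictor.

**Bidiagonal models.** We use the reduction of Golub and Kahan [7], whose action on Gaussian matrices is described by Silverstein [10] and Dumitriu and Edelman [6]. The closest argument to ours is that of Trinh [13]. It passes from convergence of the matrix entries to convergence of spectral measures by moments, and identifies the limit through its Stieltjes transform. Deift and Trogdon [4] use the same limiting matrix to analyze conjugate gradients.

We bypass the spectral measure by solving one linear equation. Geometric solutions for constant Jacobi matrices are classical [12], and our truncation step is the usual argument for strong resolvent convergence [9, Theorem VIII.25]. Our contribution is to reduce the power calculation to these devices and to correct its conclusion.

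## 2 Setup and performance criterion

### 2.1 The attack on ridge regression

Fix the training set, and label the target member as its first sample. Let $X\in\mathbb R^{n\times p}$ have rows $x_1^\top,\dots,x_n^\top$, with $x:=x_1\neq0$. The responses and the fitted coefficients are

$$Y=X\beta+\varepsilon,\qquad \widehat\beta=(X^\top X+\lambda I)^{-1}X^\top Y,$$

where $\lambda>0$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$.

The hat matrix $H=X(X^\top X+\lambda I)^{-1}X^\top$ satisfies $I-H=(I+XX^\top/\lambda)^{-1}$. Hence $w:=(I-H)e_1$ solves

$$(I+XX^\top/\lambda)\,w=e_1. \tag{1}$$

The target's residual is $r=y_1-x^\top\widehat\beta=w^\top Y$. The three nuisance quantities of [8], namely $H_{11}$, $[(I-H)^2]_{11}$ and $[(I-H)X\beta]_1$, are

$$h=1-w_1\in(0,1),\qquad d=\|w\|^2>0,\qquad \mu=w^\top X\beta. \tag{2}$$

In particular, $r\mid X\sim\mathcal N(\mu,d\sigma^2)$.

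Let $f_1$ be this normal density, and let $f_0(t)=(1-h)f_1((1-h)t)$ be the non-member density used by the attack. Fix a null probability $\pi_0\in(0,1)$ and a level $q\in(0,1)$. The sample-level attack [8, Algorithm 2] declares membership when

$$\mathrm{lfdr}(r):=\frac{\pi_0f_0(r)}{\pi_0f_0(r)+(1-\pi_0)f_1(r)}\le q.$$

### 2.2 Performance criterion

**Definition 1** (Conditional true positive rate)**.** *The conditional TPR of the target is* $\mathrm{TPR}_n:=\mathbb P(\mathrm{lfdr}(r)\le q\mid X)$.

We condition on $x$ and $\beta$ throughout. Thus $\mathbb E\,\mathrm{TPR}_n$ is the rate averaged over the other predictors, which is also considered in [8]. The hypotheses of their Proposition 9 are as follows.

**Assumption 2.** *The predictors $x_2,\dots,x_n$ are i.i.d. $\mathcal N(0,I_p)$, and $\lambda=n\alpha$ for a fixed $\alpha>0$. As $n\to\infty$,*

$$p/n\to\gamma\in(0,\infty),\qquad \|x\|^2/p\to1,\qquad x^\top\beta\to s\in\mathbb R.$$

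Unless stated otherwise, the designs for different $n$ may be dependent in any way.

## 3 Rejection threshold and limiting power

### 3.1 Power at a fixed design

For $h\in(0,1)$, $d>0$ and $\mu\in\mathbb R$, put

$$a=\frac{\mu}{\sigma\sqrt d},\qquad L=\log\left((1-h)\frac{1/q-1}{1/\pi_0-1}\right),\qquad \Delta=h^2a^2-2h(2-h)L.$$

With $\Phi$ the standard normal distribution function, define

$$z_\pm=\frac{-h(1-h)a\pm\sqrt{\max\{\Delta,0\}}}{h(2-h)},\qquad \Psi(h,d,\mu)=\Phi(z_+)-\Phi(z_-).$$

**Proposition 3.** *We have $\mathrm{TPR}_n=\Psi(h,d,\mu)$. For finite $\mu$, the value of $\Psi$ is less than one, and it is positive exactly when*

$$q>q^\star(h,d,\mu):=\left[1+\frac{1/\pi_0-1}{1-h}\exp\left(\frac{h\mu^2}{2\sigma^2d(2-h)}\right)\right]^{-1}.$$

*Setting $\Psi(h,d,\pm\infty)=1$ makes $\Psi$ continuous on $(0,1)\times(0,\infty)\times[-\infty,\infty]$.*

Continuity lets us treat levels below, at and above the threshold together.

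### 3.2 Limiting power

Let $h_\bullet$ be the unique root in $(0,1)$ of

$$(1-h_\bullet)(\gamma-h_\bullet)=\alpha h_\bullet,\qquad\text{equivalently}\qquad h_\bullet+\gamma/h_\bullet=1+\gamma+\alpha. \tag{3}$$

Then $h_\bullet^2<h_\bullet<\gamma$. Define

$$d_\bullet=\frac{(1-h_\bullet)^2}{1-h_\bullet^2/\gamma},\qquad \mu_\bullet=\frac{\alpha h_\bullet s}{\gamma},\qquad \tau=\frac{\alpha h_\bullet^2}{\gamma\sqrt{\gamma-h_\bullet^2}}>0.$$

By (3),

$$1-h_\bullet-d_\bullet=\frac{h_\bullet(1-h_\bullet)(\gamma-h_\bullet)}{\gamma-h_\bullet^2}=\frac{\alpha h_\bullet^2}{\gamma-h_\bullet^2}. \tag{4}$$

Appendix A.4 checks that $h_\bullet,d_\bullet,\mu_\bullet$ are the constants of [8]. Write $\psi(t)=\Psi(h_\bullet,d_\bullet,t)$ and $q_\bullet^\star=q^\star(h_\bullet,d_\bullet,\mu_\bullet)$. The limit asserted in [8] is

$$\psi(\mu_\bullet)=\big(\Phi(z_+)-\Phi(z_-)\big)\,\mathbb I(q\ge q^\star_\bullet),$$

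with $z_\pm$ evaluated at these constants.

Let $P$ be the orthogonal projection onto $x^\perp$, and set $b_n=\|P\beta\|$. Under Assumption 2, $b_n^2=\|\beta\|^2-O(1/n)$.

**Proposition 4** (Main result)**.** *Under Assumption 2, there are variables $\xi_n\sim\mathcal N(0,b_n^2)$, each a function of the $n$th design, such that for every $q$,*

$$\mathrm{TPR}_n-\psi(\mu_\bullet+\tau\xi_n)\longrightarrow0\qquad\text{almost surely.}$$

The proof compares $w$, after an orthogonal map fixing $e_1$, with the sequence $(1-h_\bullet)(-h_\bullet/\sqrt\gamma)^{k-1}$, $k\ge1$. Its first term is $1-h_\bullet$ and its squared norm is $d_\bullet$. The variable $\xi_n$ appears because $PX^\top w$ points in a uniformly random direction of $x^\perp$.

**Corollary 5.** *Let Assumption 2 hold, and let $G\sim\mathcal N(0,1)$.*

*(a) The published conclusion, $\mathrm{TPR}_n\to\psi(\mu_\bullet)$ almost surely for every $q$, holds if*

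$$\sum_n e^{-\delta/b_n^2}<\infty\quad\text{for every }\delta>0, \tag{5}$$

*where terms with $b_n=0$ are zero. If the designs for different $n$ are independent, (5) is also necessary.*

*(b) If $\|\beta\|\to b\in[0,\infty]$, then $\mathrm{TPR}_n\to\psi(\mu_\bullet+\tau bG)$ in distribution, and the expectations converge.*

*(c) For each $q$, $\mathrm{TPR}_n\to\psi(\mu_\bullet)$ in probability if and only if $\|\beta\|\to0$.*

Condition (5) holds whenever $\|\beta\|^2\log n\to0$, and in particular when $\|\beta\|=O(p^{-1/2})$. A bounded signal norm is not enough.

**Example 6.** Take $p=n$, $\alpha=\pi_0=1/2$, $x=\sqrt p\,e_1$ and $\beta=e_2$. Assumption 2 holds with $s=0$, and

$$h_\bullet=\tfrac12,\qquad d_\bullet=\tfrac13,\qquad \mu_\bullet=0,\qquad \tau^2=\tfrac1{48},\qquad q^\star_\bullet=\tfrac13.$$

At $q=0.2$ the published limit is zero. Corollary 5(b) instead gives $\mathbb E\,\mathrm{TPR}_n\to\mathbb E\,\psi(G/\sqrt{48})$, which is positive because $\psi(t)\to1$ as $|t|\to\infty$. The published formula therefore fails for both the conditional and the averaged rate.

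## 4 Discussion

The limiting power of the attack follows from one geometric sequence and one symmetry. The correction matters for the use of regularization as a defense. When $\|\beta\|\to0$, the limiting power is exactly zero once $q^\star_\bullet\ge q$, as predicted in [8]. When $\|\beta\|\to b>0$, the limiting averaged power is positive for every fixed $\alpha$ and $q$. The correction can still be small under weak regularization, since $\tau<\alpha/(\gamma\sqrt{\gamma-1})$ for $\gamma>1$.

Like the original proposition, our result concerns the attack with known nuisance quantities and an isotropic Gaussian design. The proof relies on rotation invariance, so other designs would need a different argument.

## A Proofs

### A.1 Proof of Proposition 3

*Proof.* Given $X$, the variable $z=(r-\mu)/(\sigma\sqrt d)$ is standard normal. Taking logarithms of the density ratio turns $\mathrm{lfdr}(r)\le q$ into

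$$z^2-\big((1-h)z-ha\big)^2+2L\le0.$$

This quadratic has leading coefficient $h(2-h)>0$ and discriminant $4\Delta$. The solution set is $[z_-,z_+]$ if $\Delta\ge0$ and is empty otherwise. In both cases its probability is $\Psi<1$. It is positive exactly when $\Delta>0$, which rearranges to $q>q^\star$.

Continuity at finite $\mu$ is clear. As $|a|\to\infty$, the ratios $z_\pm/a$ tend, in some order, to $-1$ and $h/(2-h)$, locally uniformly in $h$. Thus $z_\pm\to\pm\infty$ and $\Psi\to1$. □

### A.2 Proof of Proposition 4

If $Z_n\sim\chi^2_{k_n}$ and $k_n/n\to c<\infty$, then

$$Z_n/n\to c\qquad\text{almost surely,} \tag{6}$$

whatever the dependence across $n$. Indeed, $\mathbb E(Z_n-k_n)^4=12k_n(k_n+4)$, so $\sum_n(Z_n-k_n)^4/n^4$ has finite expectation.

We begin with the leverage and the variance.

**Lemma 7.** *Under Assumption 2, $h\to h_\bullet$ and $d\to d_\bullet$ almost surely.*

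*Proof.* **Change coordinates.** Fix $K$ and take $n,p>K$. For $k=1,\dots,K$, apply two reflections to the current matrix, starting from $X$:

1. Act on columns $k,\dots,p$, sending that part of row $k$ to a nonnegative multiple of its first coordinate vector.
2. Act on rows $k+1,\dots,n$, doing the same to that part of column $k$.

Neither operation disturbs earlier zeros. Each reflection is determined by the row or column part being reduced, which is independent of the remaining Gaussian block. By rotation invariance, that block again has i.i.d. standard normal entries.

The first row is never mixed with the others. We therefore obtain $B=UXV$, with $U,V$ orthogonal and $Ue_1=e_1$. The only nonzero entries lying in the first $K$ rows or the first $K$ columns are

$$B_{11}=\|x\|,\qquad B_{kk}\sim\chi_{p-k+1}\ \ (2\le k\le K),\qquad B_{k+1,k}\sim\chi_{n-k}\ \ (1\le k\le K).$$

By (6) and Assumption 2, $B_{kk}/\sqrt n\to\sqrt\gamma$ and $B_{k+1,k}/\sqrt n\to1$ almost surely.

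Regard finite vectors as elements of $\ell^2$ by appending zeros. The first $K$ columns of $A_n:=I+BB^\top/\lambda$ are supported on the first $K+1$ coordinates. They converge almost surely to the corresponding columns of the bounded operator

$$A=I+\frac1\alpha\begin{pmatrix}\gamma&\sqrt\gamma&&\\ \sqrt\gamma&1+\gamma&\sqrt\gamma&\\ &\sqrt\gamma&1+\gamma&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$

**Solve the limiting equation.** Put $g_k=(1-h_\bullet)(-h_\bullet/\sqrt\gamma)^{k-1}$, so that $g_1=1-h_\bullet$ and $\|g\|^2=d_\bullet$. By (3),

$$\begin{aligned}
\alpha(Ag)_1&=(1-h_\bullet)(\alpha+\gamma-h_\bullet)=\alpha,\\
\alpha(Ag)_k&=(1+\gamma+\alpha-\gamma/h_\bullet-h_\bullet)\,g_k=0\qquad(k\ge2).
\end{aligned}$$

Thus $Ag=e_1$.

**Compare.** Let $g^K$ be $g$ truncated after $K$ terms. Equation (1) gives $A_nUw=e_1$. Since $A_n\succeq I$, almost surely

$$\|Uw-g^K\|\le\|e_1-A_ng^K\|\longrightarrow\|A(g-g^K)\|.$$

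The vector $Uw$ has the same first coordinate and norm as $w$. Hence the upper limits of $|w_1-g_1|$ and $\big|\|w\|-\|g\|\big|$ are at most $(1+\|A\|)\|g-g^K\|$. Let $K\to\infty$ and use (2). □

It remains to treat the bias.

*Proof of Proposition 4.* Put $v=X^\top w$, so that $\mu=v^\top\beta$. Equation (1) reads $Xv=\lambda(e_1-w)$. Its inner products with $e_1$ and $w$ give

$$x^\top v=\lambda h,\qquad \|v\|^2=\lambda(1-h-d). \tag{7}$$

Let $\zeta$ be $Pv$ rescaled to have length $\|Px_2\|$, taking $\zeta=Px_2$ if $Pv=0$. Then $Pv=\tau_n\zeta$ with $\tau_n=\|Pv\|/\|Px_2\|$.

For any orthogonal $O$ fixing $x$, the substitution $X\mapsto XO^\top$ preserves the law of $X$, leaves $w$ unchanged, and sends $\zeta$ to $O\zeta$. So $\zeta$ is spherically symmetric in $x^\perp$. Its length has law $\chi_{p-1}$, so it is a standard Gaussian vector there. Consequently $\xi_n:=\zeta^\top\beta\sim\mathcal N(0,b_n^2)$.

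Splitting $v$ along $x$ and $x^\perp$ and using (7), we get

$$\mu=\frac{\lambda h\,x^\top\beta}{\|x\|^2}+\tau_n\xi_n,\qquad \tau_n^2=\frac{\lambda(1-h-d)-\lambda^2h^2/\|x\|^2}{\|Px_2\|^2}.$$

By Lemma 7, the first term of $\mu$ tends to $\mu_\bullet$ almost surely. By Lemma 7, (4) and (6), almost surely

$$\tau_n^2\to\frac{\alpha^2h_\bullet^2}{\gamma(\gamma-h_\bullet^2)}-\frac{\alpha^2h_\bullet^2}{\gamma^2}=\tau^2.$$

Fix an outcome on which all these limits hold. Every subsequence has a further subsequence along which $\xi_n$ converges in $[-\infty,\infty]$. Along it, $\mu$ and $\mu_\bullet+\tau\xi_n$ have the same limit, because $\tau>0$. Continuity of $\Psi$ now gives

$$\mathrm{TPR}_n-\psi(\mu_\bullet+\tau\xi_n)=\Psi(h,d,\mu)-\Psi(h_\bullet,d_\bullet,\mu_\bullet+\tau\xi_n)\to0.\qquad\square$$

### A.3 Proof of Corollary 5

*Proof.* (a) For $t\ge0$ we have $ce^{-t^2}\le\mathbb P(G>t)\le e^{-t^2/2}$, with an absolute constant $c>0$. So (5) is equivalent to $\sum_n\mathbb P(|\xi_n|>\eta)<\infty$ for all $\eta>0$. If it holds, the Borel–Cantelli lemma gives $\xi_n\to0$ almost surely, and Proposition 4 gives the conclusion.

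Suppose that (5) fails and the designs are independent. By symmetry and the second Borel–Cantelli lemma, there is an $\eta>0$ for which both $\xi_n>\eta$ and $\xi_n<-\eta$ occur infinitely often, almost surely. Thus $\mu_\bullet+\tau\xi_n$ lies infinitely often in the compact set

$$\{t\in[-\infty,\infty]:|t|\ge|\mu_\bullet|+\tau\eta\}.$$

Take $q=q^\star_\bullet$. Since $q^\star$ is strictly decreasing in $|\mu|$, Proposition 3 shows that $\psi$ has a positive minimum on this set. Hence $\limsup_n\mathrm{TPR}_n>0=\psi(\mu_\bullet)$ almost surely.

(b) We have $b_n\to b$, so $\xi_n\to bG$ in distribution on $[-\infty,\infty]$. Apply Proposition 4 and the continuity of $\psi$. The expectations converge because all rates lie in $[0,1]$.

(c) Sufficiency is (b) with $b=0$. If $\|\beta\|\not\to0$, apply (b) along a subsequence with $\|\beta\|\to b\in(0,\infty]$. The limit $\psi(\mu_\bullet+\tau bG)$ exceeds $\psi(\mu_\bullet)$ with positive probability, because $\psi(\mu_\bullet)<1=\psi(\pm\infty)$. □

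### A.4 Agreement with the published constants

This subsection only translates notation. In [8], $m_\alpha=m(-\alpha)$ is the positive root of

$$\gamma\alpha m^2+(\alpha+1-\gamma)m-1=0,$$

and $m'_\alpha=-\mathrm dm_\alpha/\mathrm d\alpha$. The substitution $\gamma m=h/(1-h)$ turns this equation into (3). Therefore

$$\frac{\gamma m_\alpha}{1+\gamma m_\alpha}=h_\bullet,\qquad \frac{\alpha m_\alpha s}{1+\gamma m_\alpha}=\mu_\bullet.$$

The second form of (3) gives $\mathrm dh_\bullet/\mathrm d\alpha=-h_\bullet^2/(\gamma-h_\bullet^2)$. Together with (4), this yields

$$\frac{1+\gamma m_\alpha-\alpha\gamma m'_\alpha}{(1+\gamma m_\alpha)^2}=1-h_\bullet+\alpha\frac{\mathrm dh_\bullet}{\mathrm d\alpha}=d_\bullet.$$

These are the three constants that enter Proposition 9 of [8].
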